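# On the oracle complexity of smooth nonconvex minimization when every derivative has its own price

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case cost of finding an $\epsilon$-critical point of a function of $n$ variables with Lipschitz continuous $p$-th derivative, when derivatives of each order are sold at arbitrary prices. Let $c_j$ be the lowest price of the $j$-th derivative, obtained directly or by finite differences. For every $p\ge4$, and $1/\epsilon$ polynomially bounded in $n$, the optimal cost is shown to be $c_p+(c_1\cdots c_p)^{1/p}\epsilon^{-(p+1)/p}$ up to a factor $n^{o(1)}$. The upper bound is deterministic, and the lower bound holds for all randomized algorithms with exact oracles. In particular, $(p-q)(p-q+1)/(2p)$ is the optimal exponent of the dimension for methods of order $q$, for every $q$ from $0$ to $p$. The results also hold for $p=2,3$ if the objective may contain a known quartic term.

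**Keywords:** oracle complexity, lower bounds, finite differences, high-order methods, derivative-free optimization, nonconvex optimization.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is smooth, bounded below and possibly nonconvex, and where a point with $\|\nabla f(x)\|\le\epsilon$ is sought. A *call of order $q$* returns $f$ and its derivatives up to order $q$ at one point. Calls of high order are often expensive or unavailable. They can be replaced by finite differences of cheaper ones, and the question is how much must be paid for this replacement.

If $\nabla^pf$ is Lipschitz continuous, $O(\epsilon^{-(p+1)/p})$ calls of order $p$ suffice (Birgin et al., 2017), and this is optimal in high dimension (Carmon et al., 2020). For $p=2$, Cartis, Gould and Toint (2010) showed that the same power of $\epsilon$ is attained with gradients at the expense of a factor $n$, and with function values at the expense of a factor $n^2$. Reusing Hessians (Doikov, Chayti and Jaggi, 2023) lowers these factors to $n^{1/2}$ and $n^{3/2}$ (Doikov and Grapiglia, 2023). Acceleration lowers the first to about $n^{1/3}$ (Adil et al., 2025), which Wu et al. (2026) proved optimal.

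For general $p$, Doikov and Grapiglia (2025) obtain the factor $n^{1/p}$ with calls of order $p-1$, and Kabgani (2026) proposes a multi-rate method for calls of order $p-2$. Zhou, Sugiyama and Suzuki (2026) obtain $n^{p-2+1/p}$ with gradients and $n^{p-1+1/p}$ with function values. The first-order lower bounds in that paper and in Zhou (2026) require a dimension that is large compared with $1/\epsilon$, and do not identify the right power of $n$.

This paper identifies that power for every order of the oracle, as a special case of a single formula. Let a call of order $q\in\{0,\dots,p\}$ have price $\pi_q\in(0,\infty]$, at least one price being finite. Define

$$c_j=\min_{0\le q\le p}\pi_q\,n^{\max[j-q,0]}\quad(0\le j\le p),\qquad \bar c=(c_1c_2\cdots c_p)^{1/p}, \tag{1.2}$$

so that $c_j\le\pi_j$ and $c_j\le c_{j+1}\le nc_j$. We prove that, for $p\ge4$, the optimal total cost is essentially

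$$c_p+\bar c\;\epsilon^{-(p+1)/p}. \tag{1.3}$$

In other words, *an iteration of the optimal method of order $p$ is worth the geometric mean of the prices of its $p$ derivatives*. When only calls of order $q$ are available, at unit price, (1.3) becomes

$$n^{p-q}+n^{\frac{(p-q)(p-q+1)}{2p}}\,\epsilon^{-(p+1)/p}. \tag{1.4}$$

The upper bound, given in Section 2, extends the reuse of derivatives to all orders at once. Our main contribution is the lower bound. Counting the numbers returned by the oracle does not suffice for it: treating a call of order $q$ as $n^q$ function values loses $q(q-1)/(2p)$ in the exponent of (1.4). Section 3 exploits the fact that, although such a call returns $n^q$ numbers, the algorithm chooses only $n$ of its inputs. Section 4 uses this to hide a message in a few random tensors. Section 5 builds an objective whose approximate critical points all disclose the message. The lower bound is deduced in Section 6 and discussed in Section 7.

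## 2 A multi-rate finite-difference algorithm and its oracle complexity

Fix $p\ge2$. Norms are Euclidean, or induced by the Euclidean norm. Our assumptions are the following.

**A.1:** There is a polynomial $\psi$ of degree at most four, known to the algorithm, such that $\nabla^p(f-\psi)$ exists and is $L$-Lipschitz continuous on $\mathbb R^n$.

**A.2:** The starting point satisfies $f(x_0)-\inf f\le\Delta$.

For $p\ge4$ the polynomial plays no role, and **A.1** is the usual assumption that $\nabla^pf$ is $L$-Lipschitz continuous. We set

$$T=\Delta L^{1/p}\epsilon^{-(p+1)/p}.$$

An algorithm knows $L$, $\Delta$ and $\epsilon$. It chooses the point and order of each call, and finally its output, as measurable functions of the earlier answers and a random seed. The *oracle complexity* $\mathcal C$ is the infimum of the budgets within which some algorithm returns an $\epsilon$-critical point with probability at least $\frac12$ on every problem satisfying **A.1** and **A.2**.

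We first record what finite differences provide. In this section, constants in $O(\cdot)$ depend on $p$ only.

**Lemma 2.1** *There is a constant $\kappa=\kappa(n,p)\ge p$ with the following property. For $1\le j\le p$, $x\in\mathbb R^n$ and $t>0$, there is a linear projection $\mathcal I=\mathcal I_{j,x,t}$ onto the polynomials of degree at most $j$, computable at cost $O(c_j)$, such that*

$$\|\nabla^i(e-\mathcal Ie)(x)\|\le\kappa Mt^{j+1-i}\qquad(0\le i\le j) \tag{2.1}$$

*whenever $\nabla^je$ is $M$-Lipschitz continuous within distance $pt$ of $x$.*

**Proof.** Let $q$ attain the minimum defining $c_j$. If $q\ge j$, take the Taylor polynomial of degree $j$. Otherwise, let $Y(s)$ be the tensor-valued polynomial of degree at most $j-q$ that interpolates $\nabla^qe(x+s)$ at the $O(n^{j-q})$ points $s=t\alpha$, where $\alpha\in\mathbb N^n$ and $\sum_l\alpha_l\le j-q$. Set $\mathcal Ie(x+s)=Y(s)$ if $q=0$, and

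$$\mathcal Ie(x+s)=\sum_{i<q}\frac{\nabla^ie(x)[s]^i}{i!}+\int_0^1\frac{(1-z)^{q-1}}{(q-1)!}\,Y(zs)[s]^q\,dz$$

if $q\ge1$. Polynomials of degree at most $j$ are reproduced. To prove (2.1), subtract from $e$ its Taylor polynomial of degree $j$ and rescale so that $t=1$. All the data entering the linear map $\mathcal I$ are then $O(M)$. □

Let $\ell_j$ be the largest power of two not exceeding $c_j/c_1$. Then $\ell_1=1$, and $\ell_j$ divides $\ell_{j+1}$.

> **Algorithm 2.1: Multi-rate finite differences**
>
> **Step 0:** Set $r=\big(\epsilon/(2^{p+2}L\ell_1\cdots\ell_p)\big)^{1/p}$, $t=r/\kappa$, $m_{-1}=\psi$ and $k=0$.
>
> **Step 1:** Let $j\le p$ be the largest index such that $\ell_j$ divides $k$. Set $m_k=m_{k-1}+\mathcal I_{j,x_k,t}(f-m_{k-1})$.
>
> **Step 2:** Find $x_{k+1}$ with $\|x_{k+1}-x_k\|\le r$ such that $\|\nabla m_k(x_{k+1})\|\le\frac12\epsilon$ or $m_k(x_{k+1})\le m_k(x_k)-\frac12\epsilon r$.
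>
> **Step 3:** In the first case, return $x_{k+1}$. Otherwise increase $k$ by one and go to Step 1.

Step 2 uses no call. It can be completed by following the steepest-descent curve of $m_k$ for a length of at most $r$.

**Lemma 2.2** *Suppose that **A.1** holds. Then $\|\nabla f-\nabla m_k\|\le\frac14\epsilon$ within distance $r$ of $x_k$.*

**Proof.** Put $e_k=f-m_k$, $M_{p+1}=L$ and $M_j=2\ell_jrM_{j+1}$, so that $M_1=\frac14\epsilon$. Let $k_j$ be the largest multiple of $\ell_j$ not exceeding $k$, and let $B_{k,j}$ be the ball of radius $\ell_jr$ about $x_{k_j}$. Since $k_j-k_{j+1}\le\ell_{j+1}-\ell_j$, we have $B_{k,j}\subseteq B_{k,j+1}$.

We show, by downward induction on $j$, that $\|\nabla^je_k\|\le M_j$ on $B_{k,j}$ for all $k$. By **A.1** or the induction hypothesis, $\nabla^ie_k$ is $M_{i+1}$-Lipschitz continuous on $B_{k,i}$ for all $k$ and $j\le i\le p$. The updates after iteration $k_j$ have degree less than $j$, so $\nabla^je_k=\nabla^je_{k_j}$. The projection used at iteration $k_j$ has some order $i\ge j$ and annihilates $e_{k_j}$. Hence (2.1) gives

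$$\|\nabla^je_k(x_{k_j})\|\le\kappa M_{i+1}t^{i+1-j}\le M_{i+1}r^{i+1-j}\le rM_{j+1}.$$

Lipschitz continuity adds at most $\ell_jrM_{j+1}$ on $B_{k,j}$, which completes the induction. □

**Theorem 2.3** *Suppose that **A.1** and **A.2** hold. Then Algorithm 2.1 returns an $\epsilon$-critical point at a total cost of $O(c_p+\bar c\,T)$.*

**Proof.** By Lemma 2.2, the returned point is $\epsilon$-critical and every earlier iteration decreases $f$ by at least $\frac14\epsilon r$. The number $k_*$ of these iterations is therefore at most $4\Delta/(\epsilon r)\le16T\bar c/c_1$. There are at most $1+k_*/\ell_j\le1+2k_*c_1/c_j$ updates of order $j$, each costing $O(c_j)$. □

## 3 What derivatives reveal about a tensor

We now turn to the lower bound. Throughout Sections 3–5 we fix integers $\mu\ge2$, $J\ge p$ and $\mu_1,\dots,\mu_J\in\{0,\dots,\mu-1\}$, with $H=\sum_j\mu_j\ge1$. We let $K=2^k$ tend to infinity and set

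$$m=K^\mu,\qquad N=K^H,\qquad b_0=1/m,\qquad b_j=K^{\mu_1+\dots+\mu_{j-1}}\quad(1\le j\le J+1).$$

Thus $b_j\le b_{j+1}\le mb_j$. The number $b_j$ will stand for $c_j/c_1$.

The letter $C$ denotes constants independent of $K$, and all statements are for large $K$. A quantity of size $m^{o(1)}$ is eventually smaller than any fixed positive power of $K$.

We use the following standard fact.

**(F)** *Suppose that a random multilinear form of fixed order on $\mathbb R^m$ takes, at each tuple of unit vectors, a centred subgaussian value with variance proxy $O(1/m)$. Then its norm is at most $C$ with probability at least $1-e^{-m}$.*

Indeed, the norm is at most twice the maximum over a product of nets of total size $C^m$, and a union bound applies (see Vershynin, 2018, Chapter 4).

An *index* $I\in\{1,\dots,K\}^H$ has $H$ *positions*. We group them, in order, into *digits* $I_1,\dots,I_J$ of $\mu_1,\dots,\mu_J$ positions, and regard $I_j$ as an integer between $1$ and $K^{\mu_j}$. For each $j$ and each value of $(I_j,\dots,I_J)$ we choose a unit vector $u_j(I)\in\{\pm m^{-1/2}\}^m$, called a *key*.

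Let $\mathcal T=(\mathbb R^m)^{\otimes(J+1)}$, with the entrywise inner product. We identify its elements with multilinear forms. For $1\le j\le J$, define a tensor and an operator on $\mathcal T$ by

$$U_j=\sum_{I_j,\dots,I_J}u_j(I)\otimes e_1^{\otimes(j-1)}\otimes e_{I_j}\otimes\dots\otimes e_{I_J},$$

$$\Pi_j=\sum_{I_j,\dots,I_J}\mathrm{Id}^{\otimes j}\otimes u_j(I)u_j(I)^{\mathsf T}\otimes\dots\otimes u_J(I)u_J(I)^{\mathsf T},$$

and let $\Pi_{J+1}$ be the identity.

For $x=(x_0,\dots,x_J)\in(\mathbb R^m)^{J+1}$ and $0\le q\le p$, let $V_q(x)\subseteq\mathcal T$ be the span of the partial derivatives of order at most $q$ of the map $x\mapsto x_0\otimes\dots\otimes x_J$. Its dimension is at most $Cm^q$. The projection of $\Theta\in\mathcal T$ onto $V_q(x)$ determines the derivatives of $\Theta[x_0,\dots,x_J]$ up to order $q$ at $x$. By the *projector* of a finite family of pairs $(x,q)$ we mean the orthogonal projector onto the sum of their spaces $V_q(x)$.

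The first observation is that there are few such projectors, whatever their rank. It is an instance of the small metric entropy of semialgebraic sets (Yomdin and Comte, 2004).

**Lemma 3.1** *For $1\le Q\le N$, the set of projectors of families of $Q$ pairs contains a $1/N$-net of cardinality at most $\exp(CQm\log m)$.*

**Proof.** Fix the orders, for which there are $(p+1)^Q$ choices. Let $M=\dim\mathcal T$, and let $A$ be the sum of $vv^{\mathsf T}$ over all the partial derivatives $v$ involved. The projector is the limit of $A(A+\eta\,\mathrm{Id})^{-1}$ as $\eta\downarrow0$.

The entries of this matrix lie in $[-1,1]$. They are quotients of polynomials of degree at most $CM$ in $d=Q(J+1)m+1$ variables, with a positive denominator. Comparing every entry with every multiple of $1/(MN)$ in $[-1,1]$ amounts to taking the signs of $s=M^2(2MN+1)$ polynomials.

Now $s\ge d$ real polynomials of degree at most $D$ in $d$ variables take at most $(8eDs/d)^d$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; see Goldberg and Jerrum, 1995, for this form). Our matrices therefore fall into $\exp(CQm\log m)$ classes of diameter at most $1/N$. Select one projector from each class closure that contains one. □

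**Lemma 3.2** *The keys can be chosen so that*

*(i) $\|U_j\|\le C$ and $\|\Pi_j\|\le C$ for all $j$;*

*(ii) $\sum_{I'\ne I}\prod_j\langle u_j(I),u_j(I')\rangle^2\le C(\log m)^2/K$ for all $I$;*

*(iii) the projector $P$ of every finite family of pairs $(x^l,q_l)$ satisfies*

$$\operatorname{tr}(P\Pi_1)\le Cm\log m\sum_lb_{q_l}. \tag{3.1}$$

**Proof.** We show that independent uniform keys have these properties with probability $1-o(1)$.

By (F), $\|U_j\|\le C$, and $\sum_{I_j}u_j(I)u_j(I)^{\mathsf T}\preceq C\,\mathrm{Id}$ for each value of the later digits. Hence $\Pi_j\preceq C\Pi_{j+1}$, which gives (i).

All pairs of independent keys have inner products of modulus at most $m^{-1/2}\log m$. There are at most $(m/K)^j$ indices $I'$ whose last digit differing from that of $I$ is the $j$-th. Each contributes at most $((\log m)^2/m)^j$, and (ii) follows.

For (iii), define $\phi_j(P)=b_jm^{-j}\operatorname{tr}(P\Pi_j)$ for $j\ge1$, so that $\phi_j(\mathrm{Id})=N$. Fix a projector $P$ and condition on the keys $u_{j+1},\dots,u_J$. We can write

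$$\phi_j(P)=b_j\sum_{I_j,\dots,I_J}u_j(I)^{\mathsf T}B_Iu_j(I),\qquad \phi_{j+1}(P)=\frac{b_j}m\sum_{I_j,\dots,I_J}\operatorname{tr}B_I,$$

with fixed matrices $0\preceq B_I\preceq\mathrm{Id}$. For such a matrix $B$, a uniform sign vector $\varepsilon$ and a standard Gaussian vector $g$,

$$\mathbb E\,e^{\varepsilon^{\mathsf T}B\varepsilon/4}=\mathbb E\,e^{\langle B^{1/2}g,\varepsilon\rangle/\sqrt2}\le\mathbb E\,e^{g^{\mathsf T}Bg/4}\le e^{\operatorname{tr}B/2}.$$

Markov's inequality then shows that $\phi_j(P)>2\phi_{j+1}(P)+4b_jz/m$ has probability at most $e^{-z}$. Take a union bound over $j$, $Q$ and the nets of Lemma 3.1. Passing to a net changes each $\phi_j$ by at most one, so

$$\phi_j(P)\le2\phi_{j+1}(P)+Cb_jQ\log m\qquad(1\le j\le J) \tag{3.2}$$

holds *simultaneously* for the projectors of all families of $Q$ pairs. The cases $Q=0$ and $Q>N$ are trivial.

Now consider a family with $Q_q$ pairs of order $q$, and put $\Sigma=\sum_qb_qQ_q$. Let $P_j$ be the projector of its pairs of order at least $j$. There are at most $\Sigma/b_j$ of them, so (3.2) gives

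$$\phi_j(P_j)\le2\phi_{j+1}(P_j)+C\Sigma\log m\qquad(1\le j\le p).$$

Moreover, $P_j-P_{j+1}$ is a projector of rank at most $CQ_jm^j$. By (i) and $b_{j+1}\le mb_j$,

$$\phi_{j+1}(P_j)\le\phi_{j+1}(P_{j+1})+Cb_jQ_j\qquad(0\le j\le p).$$

Starting from $P_{p+1}=0$ and alternating these inequalities gives $\phi_1(P_0)\le C\Sigma\log m$, which is (3.1). □

We fix such keys from now on. They need not be secret.

## 4 A message that is expensive to read

A *spline network* is a straight-line program whose gates apply $z\mapsto z_+^2=\max[z,0]^2$ to affine functions of the inputs and earlier gates. Its outputs are also affine functions of these. A product needs $O(1)$ gates, and a univariate $C^1$ piecewise quadratic function needs $O(1)$ gates per piece. An example is

$$S(z)=2z_+^2-4(z-\tfrac12)_+^2+2(z-1)_+^2,$$

which is zero for $z\le0$, is one for $z\ge1$, and has derivative $4\min[z,1-z]$ in between.

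We need an encoding that is both private and robust. The next lemma combines secret sharing from linear codes (Chen et al., 2007) with recursive composition (Benaloh and Leichter, 1990). A *content* is a vector in $\{\pm1\}^{1+Hk}$.

**Lemma 4.1** *There are a number $k_0$, a random encoding of each content as a vector $\beta\in\{\pm1\}^m$, and a decoding map $[-1,1]^m\to[-1,1]^{1+Hk}$ such that*

*(i) $\lambda\stackrel{\rm def}=100m/k_0$ satisfies $\log m\le\lambda\le m^{o(1)}$;*

*(ii) the law of any set of fewer than $k_0$ components of $\beta$ does not depend on the content;*

*(iii) the decoder returns the content at every point differing from $\beta$ in fewer than $k_0$ components;*

*(iv) the decoder is a spline network of size $m^{1+o(1)}$ and depth $O(\log m)$.*

**Proof.** Let $\nu=40\lceil\sqrt{\log m}\rceil$. Take a random binary linear code of length $\nu$ and dimension $\nu/2$, and a random subcode $\mathcal D_+$ of codimension one. Call the other coset $\mathcal D_-$. At most $2^{0.47\nu}$ words have weight below $\nu/10$. We may therefore fix a choice for which both the code and the dual of $\mathcal D_+$ have distance at least $\nu/10$. We write codewords as sign vectors.

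Encode a sign $\pm$ by a uniform element of $\mathcal D_\pm$. Any set of fewer than $\nu/10$ of its components is uniformly distributed. Decode $x\in[-1,1]^\nu$ by

$$\sum_{c\in\mathcal D_+}S\big(\langle x,c\rangle-\tfrac9{10}\nu\big)-\sum_{c\in\mathcal D_-}S\big(\langle x,c\rangle-\tfrac9{10}\nu\big).$$

Since $\nu-\langle x,c\rangle=\|x-c\|_1$, at most one term is nonzero. The result is exact if fewer than $\nu/40$ components have been altered.

Apply this encoding recursively and independently, to depth $d=\lfloor\log_\nu(m/(1+Hk))\rfloor$, to each sign of the content, and pad with ones. Set $k_0=(\nu/40)^d$. Properties (i) and (iv) follow because $40^d$ and $2^\nu$ are $m^{o(1)}$, while $40^d\ge\log m$.

A set of fewer than $(\nu/40)^d$ components has $(\nu/40)^{d-1}$ or more elements in fewer than $\nu/40$ of the top-level branches. Induction on $d$ now gives (ii) and (iii). □

Let $\operatorname{sq}(z)=\operatorname{sign}(\sin z)$, and let $\varphi$ be the standard normal density. A *row* with a given content is a random vector $\theta=\varsigma/\sqrt m$ obtained by first drawing an encoding $\beta$, and then drawing the $\varsigma_i$ independently with densities

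$$\big(1+\beta_i\operatorname{sq}(\lambda z)\big)\varphi(z). \tag{4.1}$$

Thus $\operatorname{sq}(\lambda\varsigma_i)=\beta_i$ almost surely.

Choose a $C^1$ piecewise quadratic function with $O(\lambda^2)$ pieces and values in $[-1,1]$ that equals $\operatorname{sq}(\lambda z)$ whenever $|z|\le\lambda$ and $\operatorname{dist}(z,\pi\mathbb Z/\lambda)\ge\lambda^{-3}$. Applying it to each component of $\sqrt m\,y$ and then decoding defines a map

$$y\mapsto(\operatorname{flag}(y),\operatorname{msg}(y))\in[-1,1]\times[-1,1]^{Hk}.$$

We arrange rows along the $K$-ary tree of height $H$. A node of height $s-1$ is named by the positions $s,\dots,H$ of an index. The $N$ leaves receive independent uniform *messages* $d_v\in\{\pm1\}^{Hk}$. The message of any other node is the componentwise product of those of its children.

For $1\le s\le H$ and each index $I$ there is a row $\theta_{s,I}$. It belongs to the node $v$ of height $s-1$ named by $I$, which therefore owns $K^{s-1}$ rows. Identifying $\{1,\dots,K\}$ with $\{\pm1\}^k$, we call the first $s-1$ positions of $I$ the *address* of the row.

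The row of $v$ whose address consists of the first $(s-1)k$ signs of $d_v$ is *marked* and has content $(1,d_v)$. All other rows have the *blank* content $(-1,1,\dots,1)$. Given the contents, the rows are independent. Finally, with $\sigma=\lambda^{-10}$ and independent standard Gaussian tensors $\Xi_s$, we define the *tables*

$$\Theta_s=\sum_I\theta_{s,I}\otimes u_1(I)\otimes\dots\otimes u_J(I)+\frac{\sigma}{\sqrt m}\,\Xi_s\qquad(1\le s\le H). \tag{4.2}$$

**Lemma 4.2** *With probability $1-o(1)$ the tables are* regular, *meaning that $\|\Theta_s\|\le C$ for all $s$ and that every row $\theta=\theta_{s,I}$ satisfies*

$$\sqrt m\,\|\theta\|_\infty\le\tfrac12\lambda,\qquad\big|\|\theta\|^2-1\big|\le\sigma,\qquad\|\Theta_s[\,\cdot\,,u_1(I),\dots,u_J(I)]-\theta\|\le3\sigma, \tag{4.3}$$

$$(\operatorname{flag}(y),\operatorname{msg}(y))\ \text{is the content of }\theta\ \text{whenever }\|y-\theta\|\le\lambda^{-4}. \tag{4.4}$$

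**Proof.** Condition on the encodings. The variables (4.1) are independent and subgaussian, with second moment one. The Fourier series of $\operatorname{sq}$ shows that their means are $O(\lambda e^{-\lambda^2/2})$, which is smaller than every power of $1/m$.

The bound on $\|\Theta_s\|$ follows from (F) and $\|\Pi_1\|\le C$. The first two parts of (4.3) are standard tail bounds. In the third, the noise contributes at most $2\sigma$, and the other rows at most $(\log m)^2/\sqrt K\le\sigma$ by Lemma 3.2(ii).

By Hoeffding's inequality, at most $Cm\lambda^{-2}$ of the $\varsigma_i$ lie within $2\lambda^{-3}$ of $\pi\mathbb Z/\lambda$. If $\|y-\theta\|\le\lambda^{-4}$, at most $m\lambda^{-2}$ components have $|\sqrt m\,y_i-\varsigma_i|>\lambda^{-3}$. Fewer than $k_0$ signs are therefore misread, which gives (4.4).

Each failure probability is smaller than every power of $1/m$, and there are only $HN$ rows. □

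A *strategy* adaptively and deterministically makes measurements $\langle E,\Theta_s\rangle$, the tensors $E$ used for each table being orthonormal. Its *transcript* is the list of answers. The *load* of the row $(s,I)$ is the sum of $\|E[\,\cdot\,,u_1(I),\dots,u_J(I)]\|^2$ over the measurements of $\Theta_s$. If $P$ projects onto the span of these measurements, the loads in that table sum to $\operatorname{tr}(P\Pi_1)$.

A row is *heavy* if its load exceeds $\sigma^2k_0/5=m^{1-o(1)}$. Other rows disclose almost nothing. The argument is related to Gaussian smoothing over lattices (Micciancio and Regev, 2007).

**Lemma 4.3** *Fix all contents, a strategy and a row. Let $\mathcal E$ be a set of transcripts on which this row is not heavy. Changing the content of the row changes the probability of $\mathcal E$ by at most $e^{-k_0/4}$.*

**Proof.** Condition on the other rows. Given also $\varsigma$, the answers multiplied by $\sqrt m$ are affine functions of $\varsigma$ perturbed by independent $N(0,\sigma^2)$ errors, by rotational invariance of the noise.

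Let $p_0$ be the density of the transcript when $\varsigma$ is standard Gaussian. Its posterior is then Gaussian with covariance $\Omega=(\mathrm{Id}+B/\sigma^2)^{-1}$, where $B\succeq0$ and $\operatorname{tr}B$ is the load. By (4.1), the actual density of the transcript is

$$p_0\sum_{\mathcal S\subseteq\{1,\dots,m\}}\mathbb E\Big[\prod_{i\in\mathcal S}\beta_i\Big]\;\mathbb E_{\rm post}\Big[\prod_{i\in\mathcal S}\operatorname{sq}(\lambda\varsigma_i)\Big].$$

The terms with $|\mathcal S|<k_0$ do not depend on the content. The Fourier coefficients of $\prod_{i\in\mathcal S}\operatorname{sq}(z_i)$ have modulus at most $(2/\pi)^{|\mathcal S|}$, and vanish unless the frequency has support exactly $\mathcal S$. The densities for two contents therefore differ by at most

$$2p_0\,(2/\pi)^{k_0}\sum_{\xi\in\mathbb Z^m}\exp(-\tfrac12\lambda^2\xi^{\mathsf T}\Omega\,\xi).$$

Complete the squares in $\xi^{\mathsf T}\Omega\,\xi$ successively. The pivots $a$ lie in $(0,1]$ and have product $\det\Omega$. For every real $z$,

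$$\sum_{l\in\mathbb Z}e^{-\lambda^2a(l+z)^2/2}\le1+\frac{\sqrt{2\pi/a}}{\lambda}\le a^{-1/2}\Big(1+\frac3\lambda\Big).$$

On $\mathcal E$, the lattice sum is thus at most $\exp(3m/\lambda+\operatorname{tr}B/(2\sigma^2))\le e^{0.13k_0}$. Since $\log(\pi/2)>0.45$, integration over $\mathcal E$ gives the result. □

A *request* $(s,x,q)$ returns the projection of $\Theta_s$ onto $V_q(x)$, and has *weight* $b_q$.

**Theorem 4.4** *A randomized procedure making adaptive requests of total weight at most $N/K$ finds $d_{\rm root}$ with probability at most $\frac18$.*

**Proof.** Fix the random seed. Orthonormalization turns the procedure into a strategy. By (3.1), which holds for every family of requests, the total load is at most $Cm(\log m)N/K$. Hence at most $N/1000$ rows become heavy.

For a leaf $v$, consider the $H$ nodes on its path to the root, including $v$ and excluding the root. Let $Z_v$ be the sum, over these nodes, of the fraction of their rows that are heavy. Each node owns as many rows as it has leaves, so $\sum_vZ_v$ is the number of heavy rows. Choose $v$ with $\mathbb EZ_v\le1/1000$.

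Modify the strategy so that it gives up just before any measurement that would make $Z_v>1/10$. This happens with probability at most $1/100$. Let $\mathcal E$ be the event that the modified strategy does not output $d_{\rm root}$ and that none of the $H$ marked rows on the path is heavy.

Suppose these $H$ rows are given the blank content instead. The transcript is then independent of $d_v$, given the other leaf messages. On the other hand, the message of each node on the path, and that of the root, is uniform. Thus $\mathcal E$ has probability at least $1-\frac1{10}-2^{-Hk}$.

For fixed messages, restore the $H$ contents one at a time. By Lemma 4.3, the probability of $\mathcal E$ remains at least $\frac9{10}-o(1)$. The original strategy therefore succeeds with probability at most $0.11+o(1)$. □

## 5 An objective function that reads the message

We now construct a function that evaluates the tree recursively, using the same variables for all nodes of the same height. Switching terms on by smooth gates is familiar from Carmon et al. (2020), and a different hierarchical construction is used by Wu et al. (2026) for $p=2$.

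Fix scales such that

$$1\le r_1\le\dots\le r_p=\dots=r_J\le m^C,\qquad r_j\le b_j\ \text{ whenever }\mu_j\ge1, \tag{5.1}$$

and put

$$B=\lambda^{J+10},\qquad\Gamma=B^3,\qquad E_s=(\Gamma^2K)^{s+2},\qquad R_{s,0}=K^s,\qquad R_{s,j}=\max[K^s,r_j].$$

For each *level* $1\le s\le H$ and each $1\le i\le K$ there is a *lock* $(s,i)$, with its own variables

$$t\in\mathbb R,\qquad a\in\mathbb R^{(s-1)k},\qquad y,z_1,\dots,z_J\in\mathbb R^m.$$

We omit the subscripts $(s,i)$ when possible. The vector $w$ collects all the $t$, $a$, $\sqrt m\,y$ and $\sqrt m\,z_j$, and $\mathcal B_c=\{w:\|w\|_\infty\le c\lambda\}$.

Each lock has $\rho=S(t)$ and $\omega=S(3\rho-1)$. Level $s$ has a *selector* $\alpha_s$, which is a probability vector, and an *output* $o_s$:

$$\alpha_s(i)=(1-\omega_{s,i})\prod_{l<i}\omega_{s,l}\quad(i<K),\qquad\alpha_s(K)=\prod_{l<K}\omega_{s,l},\qquad o_s=\prod_{i=1}^K\omega_{s,i}\operatorname{msg}(y_{s,i}).$$

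The last product is componentwise. We write $\hat o_s$ for the first $sk$ components of $o_s$, and $\hat o_0$ is empty.

The lock $(s,i)$ defines a product distribution on indices:

- the $l$-th sign of the address is $+1$ with probability $S(a_l+\frac12)$;
- position $s$ equals $i$;
- each position $s'>s$ has law $\alpha_{s'}$.

Let $\xi_j\in\mathbb R^m$ be the resulting law of digit $j$, padded with zeros. Define

$$D_0=\lambda^8\big(\|y\|^2-2\Theta_s[y,z_1,\dots,z_J]+1\big),$$

$$D_j=\Gamma\big(\|z_j\|^2-2U_j[z_j,e_1,\dots,e_1,\xi_j,\dots,\xi_J]+1\big)\qquad(1\le j\le J).$$

For $j\ge1$ we have $D_j\ge0$, and $D_j=\Gamma\|z_j-u_j(I)\|^2$ if the distribution is concentrated on $I$. A position $s'$ in digit $j'$ satisfies $b_{j'}<K^{s'}$, so (5.1) implies that

$$R_{s,j}\le K^{\max[s,s']}\quad\text{if }D_j\text{ or }\xi_j\text{ depends on position }s'. \tag{5.2}$$

Let $g(z)=4(|z|-1)^2$ for $|z|\ge\frac12$, and $g(z)=2-4z^2$ otherwise. The *mismatch* of the lock is

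$$\Phi=\sum_{j=0}^JD_j+A+V,\qquad A=\Gamma\sum_lg(a_l),\qquad V=1-\operatorname{flag}(y),$$

and our potential is

$$G(w)=\sum_{\rm locks}\Big[\sum_{j=0}^JR_{s,j}D_j+E_s\,\rho\,(\Phi-\tfrac12)+E_{s-2}\|a-\hat o_{s-1}\|^2+\gamma(t-\tfrac12)^2\Big], \tag{5.3}$$

where $\gamma>0$ is specified below. The first term makes a lock copy the selected row. The second rewards it for holding a marked row, and the third guides it to the address computed by the level below.

We next separate the tensors from the rest of $G$. Put $W_j=R_{s,j}+E_s\rho$. Let $X(w)$ collect, over all locks, the blocks

$$X^0=(K^{-3}W_0\,y,\ R_{s,1}z_1,\dots,R_{s,J}z_J),$$

$$X^j=(K^{-3}W_j\,z_j,\ R_{s,1}e_1,\dots,R_{s,j-1}e_1,\ R_{s,j}\xi_j,\dots,R_{s,J}\xi_J)\qquad(1\le j\le J).$$

Since $K^{-3}W_j\le R_{s,j}$, each block has norm at most $C\lambda R_{s,p}<\Gamma R_{s,p}$ on $\mathcal B_3$.

Let $\chi$ be a fixed smooth function equal to one on $[0,1]$ and zero on $[2,\infty)$. For free blocks $x^j$ of the same shape, put $\chi^j=\chi(\|x^j\|/(\Gamma R_{s,p}))$ and

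$$h(x)=-\sum_{\rm locks}\frac{2K^3}{R_{s,1}\cdots R_{s,J}}\Big(\lambda^8\chi^0\,\Theta_s[x^0]+\Gamma\sum_{j=1}^J\chi^j\,U_j[x^j]\Big). \tag{5.4}$$

Then $G=G_0+h\circ X$ on $\mathcal B_3$, where $G_0$ and $X$ do not depend on the tables. By Lemma 4.1(iv), and computing long products by binary trees, they are spline networks of size $Km^{1+o(1)}$ and depth $O(\log m)$. Their coefficients, and their gate arguments on $\mathcal B_3$, are bounded by $m^C$.

Assume for the rest of this section that the tables are regular. A form of order $J+1$ and bounded norm, cut off at radius $R$, has $(p+1)$-st derivative at most $CR^{J-p}$, by homogeneity. The terms of (5.4) involve disjoint variables, and $R_{s,j}=R_{s,p}$ for $j\ge p$. Hence

$$\|\nabla^{p+1}h\|\le L_0\stackrel{\rm def}=\frac{K^4}{r_1\cdots r_p}. \tag{5.5}$$

Similarly, $\nabla h$ and $\nabla^2h$ are bounded everywhere by $m^C$.

Call a number *moderate* if it is at most $\exp((\log m)^C)$. By the chain rule, the first derivatives of our networks and their Lipschitz constants are moderate on $\mathcal B_3$. We may therefore fix $\gamma$, independently of the tables, so that $1/\gamma$ is moderate and

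$$\gamma\,m^2E_H\big(1+\|\nabla\Phi(w)\|\big)\le1\quad\text{for all locks and all }w\in\mathcal B_3. \tag{5.6}$$

A direction $\dot w$ is *inward* at $w$ if $\dot w_lw_l\le0$ whenever $|w_l|>\lambda$. We say that $w\in\mathcal B_2$ is *stalled* if

$$G'(w)\dot w+\|X'(w)\dot w\|\ge-\tfrac14\gamma\|\dot w\|\quad\text{for all inward }\dot w. \tag{5.7}$$

This expresses approximate criticality when distances are measured through $X$.

**Lemma 5.1** *If $w$ is stalled, then $o_H=d_{\rm root}$.*

**Proof.** Every direction used below changes one variable of one lock, is inward, and has length at most $m$. On $\mathcal B_3$, both $|D_0|$ and $\|\nabla_{z_j}D_0\|$ are at most $B$.

*(a) For every lock, $\Phi\ge\frac34$ implies $\rho\le\gamma^2$, and $\Phi\le\frac14$ implies $\rho\ge1-\gamma^2$.*

Apart from its own term, $\rho$ affects $G$ through $\alpha_s$ and $o_s$. The selector enters the $D_j$ of at most $HK$ lower locks, with weights at most $2E_{s-1}$ by (5.2). The output enters $K$ terms with weight $E_{s-1}$. Using (5.2) also for $X$, we obtain

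$$|\partial_\rho G-E_s(\Phi-\tfrac12)|\le CKE_{s-1}\Gamma\lambda=o(E_s),\qquad\|\partial_\rho X\|\le C\lambda K^{-3}E_s+CK^{s+1}=o(E_s).$$

If $t\notin(0,1)$, then $S'(t)=0$ and moving $t$ towards $\frac12$ violates (5.7). So $t\in(0,1)$. Suppose that $\pm(\Phi-\frac12)\ge\frac14$. Applying (5.7) with $\dot t=\mp1$ gives

$$\tfrac18E_sS'(t)\pm\gamma(2t-1)\le\tfrac14\gamma.$$

Thus $S'(t)\le\gamma$ and $\pm(2t-1)\le\frac14$, which proves (a).

In (b)–(d) we consider a lock $(s,i)$ for which $\alpha_{s+1},\dots,\alpha_H$ are coordinate vectors. It is then attached to a node $v$ of height $s-1$. Let $a^*$ be the address of the marked row of $v$.

*(b) Suppose that all $|a_l|>\frac12$, so that a single row $\theta=\theta_{s,I}$ is selected. Put $Y=\lambda^8\|y-\theta\|^2$. Then $\Phi=Y+A+V+o(1)$. If also $Y<1$ or $\rho\le\gamma^2$, then $Y=o(1)$.*

Apply (5.7) with $\dot z_j=u_j(I)-z_j$. Since $1\le W_0\le W_j$,

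$$2W_j\Gamma\|\dot z_j\|^2\le W_j(B+3)\|\dot z_j\|.$$

Hence $\|z_j-u_j(I)\|\le B^{-2}$ and $D_j\le1/B$ for $j\ge1$. Together with (4.3), this gives $\|\Theta_s[\,\cdot\,,z_1,\dots,z_J]-\theta\|\le4\sigma$. Since $\|y\|\le2\lambda$, it follows that

$$D_0=Y+O(1/\lambda),\qquad\langle\nabla_yD_0,\theta-y\rangle=-2Y+O(1/\lambda).$$

The first relation proves the formula for $\Phi$.

Now take $\dot y=\theta-y$, for which $\|X'\dot w\|\le3\lambda K^{-3}W_0$. If $Y<1$, the decoder is locally constant by (4.4). If $\rho\le\gamma^2$, then $\omega=0$, so $o_s$ does not vary with $y$, and $E_s\rho V$ contributes $o(1)$ by (5.6). In either case (5.7) gives $2W_0Y\le o(W_0)$.

*(c) If $\Phi\le\frac14$, then $\omega=1$ and $\operatorname{msg}(y)=d_v$. Otherwise $\omega=0$.*

For $\Phi\ge\frac34$ this follows from (a). Let $\Phi<\frac34$. Then $A<B+1<\Gamma$, so all $|a_l|>\frac12$. By (b), first $Y<1$ and then $Y=o(1)$. The row is therefore decoded exactly, and $V\in\{0,2\}$.

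It follows that $V=0$, the row is the marked one, $\operatorname{msg}(y)=d_v$, and $\Phi=A+o(1)$ with $A=4\Gamma\|a-a^*\|^2$. If $\Phi\le\frac14$, then $\omega=1$ by (a).

If $\frac14<\Phi<\frac34$, then $\frac15\le A\le1$. Locally, $X$ and the $D_j$ do not depend on $a$. Taking $\dot a=a^*-a$ in (5.7) gives

$$2E_s\rho A+2E_{s-2}\langle a-\hat o_{s-1},a-a^*\rangle\le\tfrac14\gamma\|a-a^*\|. \tag{5.8}$$

Hence $\rho\le C\sqrt k\,E_{s-2}/E_s=o(1)$, and $\omega=0$.

*(d) If $\hat o_{s-1}=a^*$, which is automatic for $s=1$, then $\Phi\le\frac14$.*

The case $\frac14<\Phi<\frac34$ is excluded by (5.8), since $\|a-a^*\|\ge(20\Gamma)^{-1/2}$ there.

Suppose that $\Phi\ge\frac34$, so that $\rho\le\gamma^2$. If $s\ge2$, take $\dot a=a^*-a$ in (5.7). By (5.2) and (5.6),

$$2E_{s-2}\|a-a^*\|\le CK^s\Gamma\lambda\sqrt k.$$

Since $E_{s-2}\ge\Gamma^4K^s$, the marked row is selected and $A=o(1)$. The same is trivially true for $s=1$. By (b) and (4.4), $Y=o(1)$ and $V=0$. Thus $\Phi=o(1)$, a contradiction.

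*(e) If $\alpha_{s+1},\dots,\alpha_H$ are coordinate vectors naming a node $v$ of height $s$, then $o_s=d_v$.*

We use induction on $s$. By (c), every $\omega_{s,i}$ is zero or one. Suppose that one of them is zero, and take the first such $i$. Then $\alpha_s=e_i$. If $s\ge2$, the induction hypothesis says that $o_{s-1}$ is the message of the $i$-th child of $v$. So (d) applies for every $s\ge1$ and, with (c), gives $\omega_{s,i}=1$, a contradiction.

All the $\omega_{s,i}$ therefore equal one. By (c), $o_s$ is the product of the children's messages. Taking $s=H$ proves the lemma. □

The networks $G_0$ and $X$ are far too rough for **A.1**. We remove this obstacle by giving each gate its own variables and enforcing the gate equations with a quartic penalty, whose coefficients **A.1** leaves free. Simulating circuits within an objective is a familiar device (Fearnley et al., 2022). The gate used here is chosen so that the penalty creates no additional critical points.

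**Lemma 5.2** *There are a polynomial $\psi$ of degree at most four in at most $K^2m$ variables, which include the blocks $x$, a starting point, and a linear map from these variables to $w$, all independent of the tables, with the following properties. For regular tables, $f=\psi+h(x)$ satisfies **A.1** with $L_0$ and **A.2** with $\Delta_0=K^4N$, and $w$ is stalled whenever $\|\nabla f\|\le1$.*

**Proof.** *(a) Changing the gate.* A *rational network* uses the gate $z\mapsto1/(1+\mathrm iz)$ for real $z$, with both real and imaginary parts available afterwards. It can compute $1/(1+z^2)$ and $2z/(1+z^2)$.

As $Z\to\infty$, the function $Z^2\big(1-1/(1+z^2/Z^2)\big)$ tends to $z^2$ in $C^1$ on bounded sets. Products can thus be approximated arbitrarily well with $O(1)$ gates.

Iterating $z\mapsto2z/(1+z^2)$ a total of $l$ times from $z/(4Z)$ gives

$$s_l(z)=\tanh\big(2^l\operatorname{artanh}(z/(4Z))\big).$$

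For $Z\ge1$, $|z|\le2Z$ and $u=2^l|z|/(4Z)$, we have $|s_l(z)-\operatorname{sign}z|\le2e^{-2u}$ and $|zs_l'(z)|\le6ue^{-2u}$. Hence $\frac12z^2(1+s_l(z))$ is within $O(Z^22^{-l})$ of $z_+^2$ in $C^1[-2Z,2Z]$.

In a spline network of depth $O(\log m)$ with moderate size, coefficients and gate arguments, such errors are amplified by a moderate factor. The network can therefore be approximated in $C^1$, to any accuracy with moderate inverse, by a rational network only $(\log m)^C$ times larger.

*(b) Confining $w$.* Let $c$ be $C^1$ and piecewise quadratic, with $c(z)=z$ on $[-2\lambda,2\lambda]$, $0\le c'\le1$ and $|c|\le3\lambda$. We apply it componentwise. Let $v(z)=z^2-(|z|-\lambda)_+^2$, so that $v(z)\le z^2$ and $|v'|\le2\lambda$. Choose a moderate $M$ that bounds $1+\|\nabla G\|+\|X'\|$ on $\mathcal B_3$.

For a moderate $Z$, use (a) to approximate the networks

$$G_0(c(w))-M\sum_lv(w_l)\qquad\text{and}\qquad X(c(w))$$

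on $\{\|w\|_\infty\le Z\}$. Precede the approximations by the gates $w_l\mapsto w_l/(1+w_l^2/Z^2)$. These are $1$-Lipschitz, map into $[-Z,Z]$, and differ from the identity by $O(\lambda^3/Z^2)$ in $C^1$ on $\mathcal B_2$.

Call the results $\hat G_0$ and $\hat X$, and put $\hat G=M\|w\|^2+\hat G_0+h\circ\hat X$. If $Z$ and then the inverse accuracy are large enough moderate numbers, the following hold.

1. On $\mathcal B_2$, $\hat G$ and $\hat X$ are within $\gamma/16$, in $C^1$, of $G+M\sum_l(|w_l|-\lambda)_+^2$ and $X$ respectively.
2. If $|w_l|>2\lambda$, then $|\partial_l\hat G|-\|\partial_l\hat X\|\ge4\lambda M-2\lambda M-M>1$.
3. Everywhere, $\hat G\ge\inf_{\mathcal B_3}G-1$.

Suppose that

$$|\hat G'(w)\dot w|\le\|\hat X'(w)\dot w\|+\tfrac18\gamma\|\dot w\|\quad\text{for all }\dot w. \tag{5.9}$$

Then $w\in\mathcal B_2$ by property 2. The added sum in property 1 does not increase along inward directions, so $w$ is stalled.

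*(c) The penalty.* The rational network has $Km^{1+o(1)}$ gates $\zeta_l=1/(1+\mathrm ia_l)$, where now $a_l$ denotes a real affine function of $w$ and the earlier gates. Its outputs are affine functions $\hat G_0(\zeta)$ and $\hat X(\zeta)$.

Treat the $\zeta_l\in\mathbb C$ as free variables. Put $e_l=(1+\mathrm ia_l)\zeta_l-1$ and $e_0=x-\hat X(\zeta)$. For $\Upsilon\ge1$, define

$$F(w,\zeta,x)=M\|w\|^2+\hat G_0(\zeta)+\Upsilon\|e\|^2+h(x),\qquad f(w',\zeta',x)=F(\Upsilon w',\Upsilon\zeta',x).$$

Then $\psi=f-h$ has degree at most four, and (5.5) gives **A.1**. Below, $C'$ may depend on the network, but not on $\Upsilon$, the point or the regular tables.

Let $\|\nabla f\|\le1$. Differentiating in $x$ gives $\Upsilon\|e_0\|\le C'$. Since $|1+\mathrm ia_l|\ge1$ and $|\zeta_j|\le1+|e_j|$, differentiating in $\zeta_l$ gives

$$\Upsilon|e_l|\le C'\Big(1+\Upsilon\|e_0\|+\sum_{j>l}\Upsilon|e_j|(1+|e_j|)\Big).$$

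Backward induction yields $\|e\|\le C'/\Upsilon$.

The relations $\zeta_l=(1+e_l)/(1+\mathrm ia_l)$ and $x=\hat X(\zeta)+e_0$ make $(w,e)$ global coordinates. In these coordinates, $\zeta$ and $x$ have first and second derivatives bounded by $C'$ for $\|e\|\le1$, uniformly in $w$. Differentiating along $\dot w$ with $e$ fixed, and comparing with $e=0$, we obtain

$$|\hat G'(w)\dot w|\le\|\hat X'(w)\dot w\|+(C'/\Upsilon)\|\dot w\|.$$

For large $\Upsilon$ this implies (5.9), so $w$ is stalled.

*(d) The gap.* The map $a\mapsto1/(1+\mathrm ia)$ is $1$-Lipschitz and bounded by one. Forward induction therefore gives $\|\zeta(w,e)-\zeta(w,0)\|\le C'\|e\|$ for all $e$. Thus, for large $\Upsilon$,

$$F\ge\hat G(w)-C'\|e\|+\Upsilon\|e\|^2\ge\inf_{\mathcal B_3}G-2\ge-CKBE_H.$$

Start with $e=0$, all $t=0$, all $a_l=-1$ in the locks, all $y=0$, and each $z_j$ equal to the key of the selected row. There $\rho=0$ and $D_j=0$ for $j\ge1$, so $F\le CKBE_H$. Since $KBE_H=K^3Nm^{o(1)}$, the gap is at most $K^4N$. □

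## 6 The oracle complexity for arbitrary prices

It remains to fit the construction to the given prices.

**Theorem 6.1** *Let $p\ge2$, $A\ge1$ and $\eta>0$. There are $n_0=n_0(p,A,\eta)$ and a constant $C_p$, depending only on $p$, such that*

$$n^{-\eta}\,(c_p+\bar c\,T)\ \le\ \mathcal C\ \le\ C_p\,(c_p+\bar c\,T) \tag{6.1}$$

*for all $n\ge n_0$, all prices and all $1\le T\le n^A$. For $p\ge4$, these bounds hold for the class of functions that have an $L$-Lipschitz continuous $p$-th derivative and satisfy **A.2**.*

**Proof.** The upper bound is Theorem 2.3. For the lower bound, fix an integer $\mu\ge\max[2,(8p+11)/\eta]$. Let $K$ be the largest power of two with $K^{\mu+2}\le n$. For large $n$ we have $K^2m\le n\le K^3m$. Set

$$\mu_j=\min\Big[\mu-1,\ \max\big[1,\lfloor\log_K(c_{j+1}/c_j)\rfloor\big]\Big]\qquad(1\le j<p).$$

Then $K^{\mu_j-1}\le c_{j+1}/c_j\le K^{\mu_j+4}$. Together with $c_1\le nc_0$, this gives

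$$b_q\le K^{4p}\,c_q/c_1\quad(0\le q\le p),\qquad c_j/c_1\le K^{4p}\,b_j\quad(1\le j\le p). \tag{6.2}$$

Suppose that the remaining parameters satisfy (5.1) and

$$K^6N\le T\,(r_1\cdots r_p)^{1/p}. \tag{6.3}$$

Take $f$ from Lemma 5.2 and extend it to $\mathbb R^n$ by ignoring the extra variables. Replace it by $\epsilon\varrho f(\cdot/\varrho)$, where $\varrho=(\epsilon L_0/L)^{1/p}$. For regular tables, **A.1** holds with $L$. So does **A.2** with $\Delta$, because (6.3) implies $\Delta_0L_0^{1/p}\le T$.

By Lemmas 5.1 and 5.2, any $\epsilon$-critical point yields $d_{\rm root}$, through a formula that does not involve the tables. By (5.4), a call of order $q$ can be answered by $HK$ requests of order $q$. In view of (6.2) and $c_q\le\pi_q$, an algorithm with budget $\mathcal C'$ is simulated by requests of total weight at most $HK^{4p+1}\mathcal C'/c_1$.

If the algorithm succeeds with probability $\frac12$ on every admissible problem, the simulation finds $d_{\rm root}$ with probability at least $\frac12-o(1)$, by Lemma 4.2. Theorem 4.4 therefore implies

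$$\mathcal C\ge c_1N/K^{4p+3}. \tag{6.4}$$

We apply (6.4) twice. First take $J=p$, $\mu_p=0$, $r_j=b_j$ for $j<p$, and $r_p=(K^6b_p)^p$. Then $N=b_p$, and (6.3) holds because $T\ge1$. Hence

$$\mathcal C\ge c_1b_p/K^{4p+3}\ge c_p/K^{8p+3}. \tag{6.5}$$

Next put $\bar b=(b_1\cdots b_p)^{1/p}$. We claim that

$$\mathcal C\ge c_1\bar b\,T/K^{4p+10}\ge\bar c\,T/K^{8p+10}. \tag{6.6}$$

If $\bar bT<K^7b_p$, this follows from (6.5). Otherwise, let $N$ be the largest power of $K$ not exceeding $\bar bT/K^6$. Then $N\ge Kb_p$, so we may take $\mu_p=\dots=\mu_J=1$ with $J\ge p$ chosen to give $K^H=N$. With $r_j=b_{\min[j,p]}$, both (5.1) and (6.3) hold, and (6.4) gives (6.6).

Since $T\le n^A$, only finitely many values of $(J,\mu_1,\dots,\mu_J)$ occur for given $p$, $A$ and $\mu$. The threshold on $K$ is thus uniform in the prices and in $T$. Finally, $2K^{8p+10}\le n^\eta$, so (6.5) and (6.6) prove (6.1).

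For $p\ge4$, the hard functions themselves have an $L$-Lipschitz continuous $p$-th derivative, and Algorithm 2.1 may be run with $\psi=0$. This proves the last statement. □

**Corollary 6.2** *Let $p\ge4$ and $0\le q\le p$, and let $T\ge1$ be polynomially bounded in $n$. Up to a factor $n^{o(1)}$, the optimal number of calls of order $q$, for deterministic and randomized algorithms alike, is*

$$n^{p-q}+n^{\frac{(p-q)(p-q+1)}{2p}}\;\Delta L^{1/p}\epsilon^{-(p+1)/p}.$$

**Proof.** Take $\pi_q=1$ and all other prices infinite, so that $c_j=n^{\max[j-q,0]}$. □

## 7 Discussion and conclusions

Theorem 6.1 shows that the prices matter only through the quantities $c_j$. Up to a factor $n^{o(1)}$ and in the worst case, finite differences are therefore the best way to replace a missing derivative, provided that each order is refreshed at the right frequency. Randomization, secant updates and interpolation at past iterates cannot improve the exponents. For the problem class considered here, this settles the question raised by Cartis, Gould and Toint (2010) of what can be gained by reusing past points.

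For $p\ge4$, the factors multiplying $T$ compare as follows.

| Order of the oracle | Earlier upper bound | Optimal factor, up to $n^{o(1)}$ |
|---|---|---|
| $p-1$ | $n^{1/p}$ (Doikov and Grapiglia, 2025) | $n^{1/p}$ |
| $1$ | $n^{p-2+1/p}$ (Zhou, Sugiyama and Suzuki, 2026) | $n^{(p-1)/2}$ |
| $0$ | $n^{p-1+1/p}$ (Zhou, Sugiyama and Suzuki, 2026) | $n^{(p+1)/2}$ |

Between these extremes, losing the top derivative costs a factor $n^{1/p}$, losing the next costs a further $n^{2/p}$, and so on until losing the gradient costs a full factor $n$. Algorithm 2.1 also suggests a simple rule: spend about the same amount on each order of derivative.

For $p=2$ the known quartic term is essential. Without it, the optimal factor for gradients is $n^{1/3}$ (Adil et al., 2025; Wu et al., 2026). With it, Theorem 6.1 gives $n^{1/2}$ for gradients and $n^{3/2}$ for function values, so the benefit of acceleration disappears.

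The results have several limitations. The lower bound loses a factor $n^{o(1)}$, and does not cover a fixed dimension with $\epsilon\to0$. The hard functions have very large derivatives of low order, as **A.1** permits, and better bounds are possible when those derivatives are also controlled. We have also assumed exact arithmetic and a known $L$, and have counted only the cost of the oracle. Finding the analogue of (1.3) under simultaneous Lipschitz bounds on all derivatives remains open.

## References

D. Adil, B. Bullins, A. Sidford, and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.

J. Benaloh and J. Leichter. Generalized secret sharing and monotone functions. In *Advances in Cryptology, CRYPTO '88*, Springer, 1990.

E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, **163**, 359–368, 2017.

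Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, **184**, 71–120, 2020.

C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization. Report NAXYS-03-2010, University of Namur, 2010.

H. Chen, R. Cramer, S. Goldwasser, R. de Haan, and V. Vaikuntanathan. Secure computation from random error correcting codes. In *Advances in Cryptology, EUROCRYPT 2007*, Springer, 2007.

N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. In *International Conference on Machine Learning*, 2023.

N. Doikov and G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.

N. Doikov and G. N. Grapiglia. On the complexity of lower-order implementations of higher-order methods. arXiv:2510.07992, 2025.

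J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM*, **70**(1), 2022.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, **18**, 131–148, 1995.

A. Kabgani. Multi-rate high-order regularization with an order-$(p-2)$ oracle. arXiv:2611.01819, 2026.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, **37**(1), 267–302, 2007.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, **133**, 167–178, 1968.

W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

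Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.

D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

H. Zhou, M. Sugiyama, and T. Suzuki. Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.
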